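# Solving Long Sequences of Linear Arithmetic Constraints Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arithmetic solver inside a theorem prover receives equalities, inequalities, and disequalities one at a time. After each one it must report satisfiability and the implied equalities. Rueß and Shankar gave a simplex-based procedure that does this and also yields models and proofs, but they gave no bound on its running time. We give a randomized procedure with the same capabilities that processes $m$ constraints in $n\le m$ rational variables with $\tilde O((mn+n^{\omega+1})L)$ arithmetic operations in total. Here the coefficients are integers, $2^L\ge m$ is a known bound on the minors of the coefficient matrix, and $\omega$ is a matrix multiplication exponent. Cutting plane methods give $\tilde O(mn^2L)$. Our bound is smaller when $m$ is polynomially larger than $n^{\omega-1}$. For $m\ge n^\omega$ it is $\tilde O(mnL)$, which matches the interior point bound for solving the final system just once.

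## 1 Introduction

Verification tools build their arithmetic constraints gradually, and the next constraint often depends on the solver's last answer. Rueß and Shankar [20] designed a procedure for this setting. It offers four services:

1. It detects unsatisfiability at the first constraint that causes it.
2. It makes every implied equality explicit, for use by other decision procedures.
3. It produces a model of a satisfiable input, disequalities included.
4. It produces a proof for an unsatisfiable input.

Their main theorem says that the procedure terminates and is correct. We strengthen this theorem by providing all four services within a small bound on the total work. When $m\ge n^\omega$, the amortized cost is $\tilde O(nL)$ arithmetic operations per constraint, while reading a dense constraint already takes $n$. The procedure is randomized, and its guarantees hold with high probability even if the input depends on the models returned earlier.

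**Related Work.** The incremental procedures of Stuckey [22], Rueß and Shankar [20], and Dutertre and de Moura [11] use the simplex method. Bromberger and Weidenbach [7] compute a basis of the implied equalities on top of such a solver. No polynomial bound is known for these procedures.

A polynomial bound follows by calling a linear programming algorithm after every constraint. One call costs $\tilde O((mn+n^{2.5})L)$ [4] or $m^{\omega+o(1)}L$ [13]. Following a result of OpenAI, it can also be made strongly polynomial, with a large exponent [16]. All these bounds must be multiplied by $m$.

The best online bound of which we are aware, among those linear in $L$, is folklore. One runs a cutting plane method [12, 23] and suspends it whenever its query point satisfies the constraints read so far. There are $\tilde O(nL)$ queries and each requires a scan of the constraints, so satisfiability alone costs $\tilde O(mn^2L)$. Online algorithms that are nearly as fast as offline ones are known for special classes. These include flow problems [8], where interior point methods were made incremental in [6], and approximate packing and covering [3].

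We use several known ideas. Our potential is the Lewis weight barrier of Lee and Sidford [15], written in terms of an ellipsoid as in Cohen and Peng [9]. A lightly weighted logarithmic barrier is added, as in Vaidya's hybrid barrier [23]. Slacks are tracked by sketches over dyadic time windows, a technique from the offline solvers [5, 10]. The gradient is estimated by sampling, as Apers and Gribling [2] do for such barriers, and with variance reduction [14].

The new step is to make these tools work for an arbitrary sequence of insertions, where there is no central path to follow. One inequality (Lemma 4) charges the movement of all constraints during any period to the growth of the potential in that period. It bounds both the cost of tracking and the variance of the gradient, and so removes the scan from each of the $\tilde O(nL)$ steps. The same tracking method handles disequalities.

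## 2 Preliminaries

An *expression* is a function $e(x)=a\cdot x+b$ of $n$ variables. A *literal* has the form $e\ge0$, $e=0$, or $e\ne0$, with integer coefficients. We replace $e=0$ by $e\ge0$ and $-e\ge0$. A strict inequality can be entered as $e\ge0$ and $e\ne0$. Literals with $a=0$ are evaluated on arrival, so we assume $a\ne0$.

The procedure is given $n$, a bound $m\ge n$ on the number of literals, and an integer $L\ge\log_2m$. Every minor of the matrix of coefficient vectors $(a,b)$ must be at most $2^L$ in absolute value. For coefficients bounded by $U$, one can take $L=O(n\log(2nU)+\log m)$.

A *row* is an input inequality or one of the $2n$ *box rows* $2^{L+1}\pm x_j\ge0$. After increasing $m$ and $L$ by constant factors, we may assume that $m$ also bounds the number of rows and that $L$ exceeds any required absolute constant. In particular, $n+1\le2^L$. Let $P$ be the polytope defined by the box rows and the inequalities read so far. A row is *tight* if its expression vanishes on $P$. The *slack* of the row $e_i\ge0$ is
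$$s_i=e_i+\varepsilon,\qquad \varepsilon=2^{-8L}.$$
The following facts are standard [21].

**Proposition 1.**

1. *A satisfiable set of input inequalities has a solution with all $|x_j|\le2^L$. Hence the box rows change neither its satisfiability nor its implied equalities.*
2. *If all slacks are nonnegative at $x$, then $P\neq\emptyset$ and $s_i(x)\le2^{-6L}$ for each tight row.*
3. *If $P\ne\emptyset$ and row $i$ is not tight, then $e_i\ge2^{-L}$ somewhere on $P$.*

*Proof.* Parts 1 and 3 follow from Cramer's rule, applied to a minimal face and to a vertex of $P$, respectively.

For part 2, suppose that $P$ is empty. Then at most $n+1$ rows, with positive integer multipliers at most $2^L$, sum to a negative integer constant. At $x$ this sum is at least $-(n+1)2^L\varepsilon>-1$, a contradiction. If row $i$ is tight, duality expresses $-e_i$ as a combination of at most $n$ rows with multipliers in $[0,2^L]$. Thus $s_i(x)\le(n2^L+1)\varepsilon\le 2^{-6L}$. ∎

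We count real arithmetic operations, comparisons, square roots, and random draws at unit cost. Model generation also takes integer parts of numbers of magnitude $2^{O(L)}$. We fix $\omega>2$ such that $n\times n$ matrices can be multiplied and inverted in $O(n^\omega)$ operations. By [19], any $\omega>9/4$ will do.

For a sufficiently large absolute constant $C_0$, put
$$q=C_0\lceil\log_2(mL)\rceil,\qquad \eta=q^{-3},\qquad w=\eta n/m .$$
Then $2^{2-q}\le w\le\eta$. The notation $\tilde O$ hides powers of $q$.

An event is *likely* if it fails with probability at most $2^{-q}$. We use three facts about a fixed vector $c$ and a random sign vector $\sigma$.

- $|c\cdot\sigma|\ge|c|/2$ with probability at least $3/16$ (Paley–Zygmund).
- It is likely that $(c\cdot\sigma)^2=O(q)|c|^2$ (Hoeffding).
- For $0<\theta<1$, the mean of $O(q/\theta^2)$ independent copies of $(c\cdot\sigma)^2$ is likely to be within a factor $1\pm\theta$ of $|c|^2$ [1].

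By the last fact, $\tilde O(1)$ stored products $B\sigma$ allow us to estimate $|B^Ta|$ within a factor $1\pm1/q$ in $\tilde O(n)$ operations. We call these products a *sketch* of $B$.

A *solved form* $S$ defines some variables by expressions in the remaining, *free*, variables. The result of substituting these definitions into $e$ is $S[e]$. We write $\equiv$ for identity of expressions.

## 3 Online Processing of Constraints

Following [20], an inference system is *progressive* if it terminates, *conservative* if its steps preserve models, and *canonizing* if each irreducible configuration other than $\bot$ is satisfiable. Since our system is randomized, we apply these terms to a run.

**Configurations.** A configuration is $\bot$ or a tuple $\Gamma;J;D;S;z$.

- $\Gamma$ is the unread input.
- $J$ and $D$ are the inequalities and disequalities read so far.
- $S$ is a solved form for the tight rows.
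- $z=(x,B)$ is a *state*, consisting of a point and an invertible matrix. It describes the ellipsoid $\{x+By:|y|\le1\}$.

The configuration denotes the conjunction of $\Gamma$, $J$, $D$, and $S$. The state and the box rows are auxiliary.

**Inference Rules.** Figure 1 gives the rules. The procedure *addineq* moves the ellipsoid to accommodate a new inequality. The procedure *propagate* reads off the tight rows from the slacks at the new center. The rule **Contrad** takes priority over the others.

| Rule | Premise | Conclusion | Condition |
|---|---|---|---|
| **AddIneq** | $e\ge0,\Gamma;J;D;S;z$ | $\Gamma;J\cup\{e\ge0\};D;S';z'$ | $z'=\mathit{addineq}(e,z)\ne\bot$, $S'=\mathit{propagate}(S,z')$ |
| **Infeasible** | $e\ge0,\Gamma;J;D;S;z$ | $\bot$ | $\mathit{addineq}(e,z)=\bot$ |
| **AddDiseq** | $d\ne0,\Gamma;J;D;S;z$ | $\Gamma;J;D\cup\{d\ne0\};S;z$ | |
| **Contrad** | $\Gamma;J;D;S;z$ | $\bot$ | $S[d]\equiv0$ for some $d\ne0$ in $D$ |

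**Fig. 1.** The *process* inference system.

**Correctness and Cost.** A *refutation* has one of two forms. The first is a nonnegative rational combination of input inequalities that is identically $-1$. The second is a pair of such combinations that are identically $d$ and $-d$, for an input literal $d\neq0$.

**Theorem 1.** *Let $m,n,L$ be as in Section 2, and allow each literal to depend on all earlier outputs. With probability at least $1-1/m$, the run of process is progressive, conservative, and canonizing, and has the following properties.*

1. *It reaches $\bot$ exactly when the literals read so far become unsatisfiable.*
2. *Until then, after each literal, it holds a rational model of these literals, and they imply an equality $e=0$ if and only if $S[e]\equiv0$.*
3. *With $\bot$ it returns a refutation that uses at most $2n+1$ literals.*
4. *It performs $\tilde O((mn+n^{\omega+1})L)$ arithmetic operations in total.*

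*Proof.* Proposition 2 shows that *addineq* terminates and decides the inequalities, provided that its estimates are accurate. Proposition 4 supplies the estimates and bounds the cost. Proposition 5 maintains $S$ and detects when **Contrad** applies. Each rule therefore preserves models.

If $\bot$ has not been reached and **Contrad** does not apply, Proposition 6 gives a model. In that case the disequalities remove only a relatively nowhere dense part of the polyhedron defined by $J$, so they imply no further equality. Proposition 7 gives the refutation. Each of these propositions stays within the bound in part 4.

We rely on $(mLq)^{O(1)}$ likely events and at most two calls to the solver of [4]. A union bound gives the stated probability. ∎

*Example 1.* Consider the input $x_1\ge0$, $x_2\ge0$, $x_1-x_2\ne0$, $-x_1-x_2\ge0$. The slacks of the three inequalities sum to $3\varepsilon$, so after the last literal all three are found to be tight. Then $S=\{x_1=0,x_2=0\}$ and **Contrad** applies. A refutation is $x_1-x_2\equiv2x_1+(-x_1-x_2)$ together with $x_2-x_1\equiv2x_2+(-x_1-x_2)$.

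## 4 Processing Inequalities

Rows that have been fully processed are *admitted* and have weight $w_i=w$. The row being processed may be *provisional*. It then has weight $w_i=0$, and its slack is increased by an *offset* $c\ge0$.

For a state with positive slacks, define
$$u_i=\frac{B^Ta_i}{s_i(x)},\qquad \rho_i=|u_i|^2,\qquad \pi_i=\rho_i^q,$$
$$\Phi(z)=-\ln\det(BB^T)+\sum_i\Big[\frac{\pi_i}{q}+w_i\rho_i+w_i\ln\frac{2^{4L}}{s_i(x)}\Big].$$
For other states let $\Phi=\infty$. We write $\Phi^*=\inf\Phi$.

The box rows force $s_i(x)\le2^{4L}$ for admitted rows, so every term in the sum is nonnegative. Let $M=BB^T$. A box row for $x_j$ has $\pi_i/q\ge\ln\rho_i\ge\ln M_{jj}-O(L)$, and $\det M\le\prod_jM_{jj}$. Hence
$$\Phi^*\ge-O(nL).\tag{1}$$

For a vector $y$ and a symmetric matrix $Y$, let
$$z\oplus(y,Y)=(x+By,\,Be^{Y/2}),\qquad \|(y,Y)\|^2=|y|^2+\|Y\|_F^2 .$$
Every ellipsoid is described by $z\oplus(y,Y)$ for a unique pair $(y,Y)$. The norm of this pair is its *distance* from $z$. In these coordinates the gradient at $z$ is $\nabla\Phi=(-g,H-I)$, where
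$$g=\sum_i(2\pi_i+2w_i\rho_i+w_i)u_i,\qquad H=\sum_i(\rho_i^{q-1}+w_i)u_iu_i^T .\tag{2}$$
Note that $\pi_i\le\|H\|$ and $\sum_i(\pi_i+w_i\rho_i)=\operatorname{tr}H$.

A state is *near* if $\Phi(z)\le\Phi^*+1$. It is *centered* if $\|\nabla\Phi\|\le q^{-2}$.

**Lemma 1.** *Let $\|(y,Y)\|=1$ and $\varphi(\theta)=\Phi(z\oplus\theta(y,Y))$. Then $\varphi$ is convex. If $z$ is near or centered, then $\|H\|\le4q$, all $\rho_i\le2$, and $\varphi''(\theta)=O(q^2)$ for $|\theta|\le1/q$. If $z$ is centered, then also $\varphi''(\theta)=\Omega(1)$ on this interval.*

*Proof.* Fix a row and put $h=u\cdot y$. Along the curve, $\rho(\theta)=u^Te^{\theta Y}u/(1+\theta h)^2$. Let
$$k=\frac h{1+\theta h},\qquad \mu=\frac{u^TYe^{\theta Y}u}{u^Te^{\theta Y}u},\qquad \nu=\frac{u^TY^2e^{\theta Y}u}{u^Te^{\theta Y}u}\ \ge\mu^2 .$$
For $p\in\{1,q\}$, differentiation gives
$$(\rho^p/p)''=\rho^p\big(\nu-\mu^2+2k^2+p(\mu-2k)^2\big).$$
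Since $k^2+(\mu-2k)^2\ge\mu^2/5$, the bracket lies between $(\nu+k^2)/5$ and $10q(\nu+k^2)$. The logarithmic term has second derivative $w_ik^2$, and the determinant term is linear in $\theta$. Thus $\varphi''$ lies between $V/5$ and $10qV$, where
$$V(\theta)=\sum_i\big[(\rho_i^q+w_i\rho_i)(\nu_i+k_i^2)+w_ik_i^2\big].$$
This proves convexity.

A centered state has $I/2\preceq H\preceq2I$. For a near state, take a unit vector $v$ and replace $BB^T$ by $B(I-vv^T/2)B^T$. The determinant term rises by $\ln2$, and the sum falls by at least $v^THv/(2q)$. Hence $\|H\|\le2q(1+\ln2)\le4q$. In both cases $\rho_i^q\le4q$, so $\rho_i\le2$.

Consequently, for $|\theta|\le1/q$, each of $\rho_i^q,\rho_i,\nu_i,k_i^2$ stays within a constant factor of its value at $0$. There,
$$V(0)=\operatorname{tr}(HY^2)+\sum_i(\pi_i+w_i\rho_i+w_i)h_i^2\le3\|H\|,$$
which gives the upper bound.

For the lower bound, use $\rho^{q-1}\le2\rho^q+2^{1-q}$ and $2^{1-q}\le w$. At most one row is provisional, so at a centered state
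$$\sum_i(\pi_i+w_i)h_i^2\ge\tfrac12y^THy-2^{1-q}|y|^2\ge|y|^2/5 .\tag{3}$$
Also $\operatorname{tr}(HY^2)\ge\|Y\|_F^2/2$. Hence $V(0)\ge1/5$. ∎

**Lemma 2.** *Let $z$ be centered for $\Phi$. Then $\Phi(z)\le\Phi^*+q^{-3}$. If $\Psi\ge\Phi$ everywhere and $\Psi\ge\Phi+\beta$ within distance $1/q$ of $z$, then*
$$\Psi^*\ge\Phi^*+\min\{\beta,\Omega(q^{-2})\}.$$

*Proof.* In each direction, $\varphi(\theta)\ge\varphi(0)-q^{-2}\theta+\Omega(\theta^2)$ for $0\le\theta\le1/q$. By convexity, $\varphi(\theta)\ge\varphi(0)+\Omega(q^{-2})$ for all $\theta\ge1/q$. Both claims follow. ∎

**Lemma 3.** *If $z$ is centered and all slacks are nonnegative at $x+By$, then $|y|=O(n)$. Hence $s_i(x+By)=O(n)\,s_i(x)$ for every row.*

*Proof.* Let $\alpha_i=2\pi_i+2w_i\rho_i+w_i$ and $h_i=u_i\cdot y$. Then $\sum_i\alpha_i=O(n)$ and $\sum_i\alpha_ih_i=g\cdot y\le q^{-2}|y|$. Since $h_i\ge-1$, we have $|h_i|\le h_i+2$. Also $|h_i|\le\sqrt2|y|$. By (3),
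$$|y|^2/5\le\sum_i\alpha_ih_i^2\le\sqrt2\,|y|\,\big(q^{-2}|y|+O(n)\big).$$
So $|y|=O(n)$, and $s_i(x+By)=(1+h_i)s_i(x)$ gives the second claim. ∎

Figure 2 gives the procedure. Initially only the box rows are admitted, $x=0$, and $B$ is a multiple of $I$. Then $g=0$ and $H=2(\rho^q+w\rho)I$, and we choose the multiple by bisection so that $\|\nabla\Phi\|\le\eta$. A counter, initially $0$, records the influence of the rows admitted since the last centering.

> ***addineq***, for a row with linear part $a$ and slack $s$:
>
> **Test.** Compute $\hat\lambda$ within a factor $1\pm1/q$ of $|B^Ta|$.
>
> **Admit.** If $s(x)\ge\hat\lambda$, admit the row and add $(\hat\lambda/s(x))^{2q}+w$ to the counter. Call *center* if the counter exceeds $\eta$.
>
> **Push.** Otherwise, make the row provisional with $c=\infty$. Repeat the following until $c=0$: lower $c$ to the value $c'$ given by
> $$s(x)+c'=\max\big\{s(x),\ \min\{|B^Ta|,\ (1-1/q)(s(x)+c)\}\big\},$$
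> and call *center*. Then admit the row and call *center* again.
>
> ***center***:
>
> **Estimate.** Compute $G$ with $\|G-\nabla\Phi\|\le\eta/2$.
>
> **Step.** If $\|G\|>\eta$, let $(y,Y)=-q^{-6}G/\|G\|$. Replace $(x,B)$ by $(x+By,\,B(I+Y/2))$ and return to **Estimate**.
>
> **Stop.** Otherwise, reset the counter. If $\|B^{-1}\|_F>2^{12L}$, then *addineq* returns $\bot$.

**Fig. 2.** The *addineq* procedure.

Each execution of **Estimate** is a *tick*, and initialization is tick $0$. Let $z_t$, $\Phi_t$, and $A_t$ be the state, the potential, and the set of admitted rows at tick $t$. Admitting a row or lowering an offset can only raise the potential, so $\Phi_t\le\Phi_{t+1}$ pointwise. For $t<t'$ define the *load*
$$K(t,t')=(t'-t)+wL\,|A_{t'}\setminus A_t| .$$

**Proposition 2.** *Suppose that the estimates in Figure 2 are accurate. Then addineq returns $\bot$ if $P=\emptyset$, and otherwise returns a centered state with all rows admitted. The whole run has $T=\tilde O(nL)$ ticks. Each $z_t$ is near for $\Phi_t$, and*
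$$\Phi_{t'}(z_{t'})-\Phi_t^*=O(K(t,t')).\tag{4}$$

*Proof.* *Centering.* Suppose that *center* starts at a near state. A step moves to $z\oplus(y,Y')$ with $Y'=2\ln(I+Y/2)$, and $Y'-Y$ has trace norm at most $q^{-12}$. By Lemma 1, $\Phi$ changes by at most
$$-q^{-6}\eta/2+O(q^2\cdot q^{-12})=-\Omega(q^{-9}).$$
So the state stays near, and after $O(q^9)$ ticks *center* stops with $\|\nabla\Phi\|\le3\eta/2$.

*Nearness.* A row handled by **Admit** has $\pi_i=O(1)$. It adds $\Theta(\pi_i+w)$ to the counter and changes the gradient by $O(\pi_i+w)$. While the counter is at most $\eta$, the gradient is therefore $O(\eta)$ and the state is centered.

The terms of weight $w$ of one further row leave the state centered. Its remaining term $\pi_i/q$ is nonnegative everywhere and is $O(1/q)$ at $z$. By Lemma 2, the state is then near.

A push starts at a centered state, where $\pi_i\le2$. It raises $\pi_i$ to at most $2(1-1/q)^{-2q}=O(1)$, so it too leaves the state near. Thus every call to *center* starts at a near state.

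*Soundness.* If $P\ne\emptyset$, all slacks are nonnegative on a ball of radius $2^{-2L}\varepsilon$. Lemma 3 then gives $\|B^{-1}\|_F\le O(n^{3/2})2^{10L}\le2^{12L}$, so $\bot$ is not returned. Conversely, if all rows are admitted, then $P\ne\emptyset$ by Proposition 1.

*Number of ticks.* Whenever **Stop** does not return $\bot$, every slack is at least $|B^Ta_i|/\sqrt2\ge2^{-O(L)}$. Hence $\Phi^*\le\Phi(z)=O(nL)$. By (1), the total rise of $\Phi^*$ up to that point is $O(nL)$.

Consider the first push of a row, or any push that leaves $c'>0$. After it, $\pi_i=\Omega(1)$ at $z$, and hence within distance $1/q$ of $z$. Throughout that neighborhood, the old slack exceeds the new one by a factor of at least $1+1/(2q)$. So the old $\pi_i$ is at most half the new one there. By Lemma 2, $\Phi^*$ rises by $\Omega(q^{-2})$. The at most two other centerings for this row are charged to its first push.

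When the counter overflows, the rows counted have $\sum_i(\pi_i+w)=\Omega(\eta)$. If the terms $w$ make up half of this sum, there are $\Omega(m/n)$ such rows, which can happen $O(n)$ times. Otherwise $\sum_i\pi_i/q=\Omega(q^{-4})$ within distance $1/q$ of $z$, and Lemma 2 shows that $\Phi^*$ rises by $\Omega(q^{-4})$. So there are $O(q^4nL)$ centerings and $O(q^{13}nL)$ ticks.

Finally, gradient steps lower the potential. The other changes between two consecutive ticks raise $\Phi(z)$ by $O(1)$, plus $O(wL)$ for each admitted row. Since $z_t$ is near, this gives (4). ∎

## 5 Tracking Slacks and Estimating the Gradient

Evaluating (2) directly would require reading every row at every tick. We avoid this by showing that most rows change very little.

Fix ticks $t<t'$, and use primes for quantities at $t'$. Let $C=B^{-1}B'$. Write $C=QO$, with $Q$ symmetric positive definite and $O$ orthogonal. These two factors are needed only in the analysis. For $i\in A_t$, put
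$$v_i=Ou_i'=\frac{s_i}{s_i'}\,Qu_i,\qquad \zeta_i=\frac{s_i'-s_i}{s_i'+s_i},\qquad \Delta_i^2=|u_i-v_i|^2+\zeta_i^2,\qquad \kappa_i=\pi_i+\pi_i'+w .$$
For $i\in A_{t'}\setminus A_t$, put $\Delta_i=1$ and $\kappa_i=\pi_i'+w$.

**Lemma 4.** $\sum_{i\in A_{t'}}\kappa_i\Delta_i^2=O(qK(t,t'))$.

*Proof.* Consider the midpoint $\bar z=((x+x')/2,\,BQ^{1/2})$. Its determinant term is the average of those of $z_t$ and $z_{t'}$.

Fix a row of $\Phi_t$, and let $p=(\rho+\rho')/2$. We have $u\cdot v\ge0$ and $p-u\cdot v=|u-v|^2/2$. The value of $\rho$ at the midpoint is $\bar\rho=(u\cdot v)(1-\zeta^2)$. Therefore
$$p-\bar\rho\ge\max\{|u-v|^2/2,\ p\zeta^2\}.$$
In particular $\bar\rho\le p$, so the term of a provisional row at $\bar z$ is at most its average over the two ends.

For an admitted row, $p\le2$. Hence $\bar\rho\le p(1-\Delta^2/8)$, and
$$\bar\rho^{\,q}\le\frac{\pi+\pi'}2\,(1-\Delta^2/8).$$
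Its terms of weight $w$ fall below their average by at least
$$\tfrac w2|u-v|^2-\tfrac w2\ln(1-\zeta^2)\ge\tfrac w2\Delta^2 .$$
Summing over the rows, and using $\Phi_t\le\Phi_{t'}$ and (4), we get
$$\sum_{i\in A_t}\frac{\kappa_i\Delta_i^2}{16q}\le\frac{\Phi_t(z_t)+\Phi_t(z_{t'})}2-\Phi_t(\bar z)=O(K(t,t')).$$

Among the rows of $A_{t'}\setminus A_t$, at most one was provisional at $t$, and it has $\pi_i'\le4q$. For the others,
$$\sum_i\pi_i'/q\le\Phi_{t'}(z_{t'})-\Phi_t(z_{t'})=O(K(t,t')).$$
Also $w|A_{t'}\setminus A_t|\le K(t,t')$. ∎

Since $(Q-I)u_i=(s_i'/s_i)v_i-u_i$ and $|v_i|\le\sqrt2$, we also have, for $i\in A_t$,
$$|(Q-I)u_i|=O(\Delta_i)\quad\text{if }|\zeta_i|\le1/2.\tag{5}$$

A *window* is a pair of ticks $(t'-2^j,t')$ such that $2^j$ divides $t'$. Any interval of ticks splits into at most $2q$ windows. Windows of the same length do not overlap, so
$$\sum_{\text{windows}}K(t,t')\le q\,(T+wLm)=\tilde O(nL).\tag{6}$$

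We state the tracking method in general form, because Section 6 uses it again.

**Proposition 3.** *Suppose that at most $m$ vectors $a_i$ of dimension $O(n)$ arrive during $T<2^{q-1}$ ticks. From the last tick before its arrival, vector $i$ has values $s_i(t)>0$ and $\lambda_i(t)\in[0,2s_i(t)]$. Suppose that its current values can be estimated within a factor $1\pm1/q$ in $\tilde O(n)$ operations. At the end of each window we are given a matrix $Z$ with $O(n)$ columns such that both values change across the window by at most $|Z^Ta_i|$.*

*Then, if polynomially many likely events hold, all values can be maintained with additive error $O(s_i(t)/q)$ at total cost*
$$\tilde O\Big(mn+Tn^2+n\sum_{\text{windows }(t,t')}\ \sum_i\min\Big\{1,\frac{|Z^Ta_i|^2}{s_i(t')^2}\Big\}\Big).$$
*The inner sum is over the vectors that arrive before tick $t'$. Later inputs may depend on the maintained values.*

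*Proof.* To *refresh* $i$ is to store new estimates of its values. This is done on arrival. Let $r_i$ be the stored estimate of $s_i$.

At each tick, and for each window ending there, draw $O(q)$ fresh sign vectors $\sigma$ and form $y=Z\sigma$. Then refresh every $i$ with $|a_i\cdot y|\ge q^{-2}r_i$ for some such $y$. If $|Z^Ta_i|\ge2q^{-2}r_i$, it is likely that $i$ is refreshed. The time since its last refresh splits into at most $2q$ windows, so its values have since changed by at most $4r_i/q$. This proves the accuracy claim.

To find the indices to refresh, place the $m$ indices at the leaves of a balanced binary tree. Give each index a random sign vector $\sigma_i$ of length $O(q)$. Each node stores $\sum_i\sigma_ia_i^T/r_i$, summed over the indices below it that have arrived. A refresh updates these matrices in $\tilde O(n)$ operations.

Multiplying a node's matrix by $y$ costs $\tilde O(n)$, and is likely to give the node's sum $\sum_i(a_i\cdot y/r_i)^2$ within a factor $2$. We descend from the root through the nodes whose estimate is at least $q^{-4}/2$, and test the leaves reached exactly. This finds precisely the required indices. Every node expanded has a true sum of at least $q^{-4}/4$, and the nodes on one level are disjoint. The cost is therefore
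$$\tilde O(n)\Big(1+\sum_i\min\{1,(a_i\cdot y/r_i)^2\}\Big).$$

It is likely that $(a_i\cdot y)^2=O(q)|Z^Ta_i|^2$. If $s_i(t')\le2s_i(t'-1)$, then $r_i\ge s_i(t')/4$, and the term of $i$ is covered by the stated bound. Otherwise $i$ contributes at least $1/4$ to the sum for the window $(t'-1,t')$. This pays for its terms in the at most $q$ windows ending at $t'$.

Only the vectors $\sigma_i$ are reused. Compare the run with an ideal run that finds the indices to refresh by exhaustive search. The ideal run is independent of the $\sigma_i$, so each node estimate along it is likely to be accurate. When all of them are, the two runs coincide. ∎

**Proposition 4.** *If polynomially many likely events hold, all calls to addineq can be carried out with accurate estimates in $\tilde O((mn+n^{\omega+1})L)$ operations.*

*Proof.* We use induction on the tick. Nearness, (4), and Lemma 4 at a tick depend only on the accuracy of earlier estimates.

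*Sketches.* We draw a new sketch of $B$ at each tick for refreshes. We draw another after each centering, and after initialization, for **Test** and for arriving rows. Until the next tick, all outputs are determined by $x$ and the input. The rows presented to this second sketch thus form a prefix of a sequence that does not depend on it, so each estimate is likely to be accurate. The cost is $\tilde O(n^2)$ per tick and $\tilde O(n)$ per row.

*Tracking.* Apply Proposition 3 to the admitted rows, with values $s_i(x)$ and $\lambda_i=|B^Ta_i|$. For a window, take
$$Z=\big[\,x'-x,\ Z_0\,\big],\qquad Z_0=B(CC^T-I)(CC^T+I)^{-1}[\,I,\ C\,].$$
This matrix costs $O(n^\omega)$ to form, and $Z_0Z_0^T=B(Q^2-I)^2(Q^2+I)^{-1}B^T$. For $p>0$,
$$(p-1)^2\le\frac{(p^2-1)^2}{p^2+1}\le2(p-1)^2 .$$
Hence
$$|\lambda_i'-\lambda_i|\le|(Q-I)B^Ta_i|\le|Z_0^Ta_i|\le\sqrt2\,|(Q-I)B^Ta_i|,$$
so $Z$ meets the hypothesis of Proposition 3.

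We claim that $\min\{1,|Z^Ta_i|^2/s_i'^2\}=O(\Delta_i^2)$. This follows from (5) when $i\in A_t$ and $|\zeta_i|\le1/2$. In all other cases $\Delta_i\ge1/2$. Since $\kappa_i\ge w$, Lemma 4 and (6) bound the double sum in Proposition 3 by $\tilde O(nL/w)=\tilde O(mL)$. Tracking therefore costs $\tilde O(mnL+Tn^\omega)$.

The tracked values give $\sqrt{\rho_i}$ with additive error $O(1/q)$. If $\rho_i\ge1/4$, this determines $\pi_i$ within a constant factor. Otherwise both $\pi_i$ and its estimate are at most $w$. So we know each $\pi_i+w$ within a constant factor. We record these estimates and the state at each tick, at cost $\tilde O(m+n^2)$.

*The gradient.* The contribution of the provisional row to (2) is computed exactly. Let $X_i(t)$ be the contribution of an admitted row to the pair $(g,H)$, with $X_i(t)=0$ for $i\notin A_t$. We estimate $X(t)=\sum_iX_i(t)$, starting from the exact value at tick $0$.

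At tick $t'$, take the longest window $(t,t')$. Define
$$R=2C^T(I+CC^T)^{-1}=O^T\,2Q(I+Q^2)^{-1},\qquad \mathcal R(g,H)=(Rg,\,RHR^T).$$
Since $\|R\|\le1$, the linear map $\mathcal R$ does not increase norms. For $p>0$ we have $0\le1-2p/(1+p^2)\le\min\{1,|p-1|\}$. So for $i\in A_t$,
$$|Ru_i-u_i'|\le|u_i-v_i|+\min\{|u_i|,\ |(Q-I)u_i|\}=O(\Delta_i).$$
Here we use (5) if $|\zeta_i|\le1/2$, and $|u_i|\le\sqrt2$ otherwise.

Moreover, $|\rho_i-\rho_i'|=O(\Delta_i)$ and $\max\{\rho_i,\rho_i'\}^{q-2}=O(\kappa_i)$. The scalar coefficients in (2) are therefore $O(\kappa_i)$, and they change by $O(q\kappa_i\Delta_i)$. It follows that
$$\|X_i(t')-\mathcal RX_i(t)\|=O(q\kappa_i\Delta_i).$$
The same bound holds for $i\in A_{t'}\setminus A_t$, where $\Delta_i=1$.

By Lemma 1, $\sum_i\kappa_i=O(qn)$. Using the recorded estimates, we can thus sample $i\in A_{t'}$ with known probabilities $p_i=\Omega(\kappa_i/(qn))$. The random pair
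$$\big(X_i(t')-\mathcal RX_i(t)\big)/p_i$$
has mean $X(t')-\mathcal RX(t)$. By Lemma 4, its second moment is
$$O(q^3n)\sum_i\kappa_i\Delta_i^2=O(q^4nK(t,t')).$$
The load is known to the procedure. An average of $\tilde O(nK(t,t'))$ fresh samples is within $\eta/(6q)$ of the mean with probability at least $3/4$.

As in [18], form $O(q)$ such averages, and choose one that is within $\eta/(3q)$ of more than half of them. It is likely that such an average exists and has error at most $\eta/(2q)$. To estimate $X(t')$, add it to the image under $\mathcal R$ of the estimate of $X(t)$. The chain of longest windows from $t'$ back to $0$ has at most $q$ links, so the total error is at most $\eta/2$.

The samples are processed in groups of $n$, each with a constant number of $n\times n$ matrix products. A tick therefore costs $\tilde O(m+n^\omega K(t,t'))$, which also covers **Step**, **Stop**, and a push. Summing with (6) proves the bound. ∎

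## 6 Detecting Implicit Equalities and Violated Disequalities

Suppose that *addineq* has returned a state. By Proposition 1 and Lemma 3,
$$s_i(x)\le2^{-6L}\ \text{ if row $i$ is tight},\qquad s_i(x)\ge\frac{2^{-L}}{O(n)}\ge2^{-3L}\ \text{ otherwise}.\tag{7}$$
The tracked slacks distinguish these cases. The procedure *propagate* inspects all of them if a tick has occurred, and only that of the new row otherwise. This costs $O(mT+m)$ in total.

We keep a linearly independent set $E$ of tight rows, regarded as vectors in $\mathbb R^{n+1}$. Box rows are never tight. Let $S$ be a solved form for $E$, and let $\Pi$ be the orthogonal projection onto $E^\perp$.

The newly tight rows are examined in input order. Such a row $e$ lies in the span of $E$ exactly when $|\Pi e|=0$, which a sketch of $\Pi$ decides in $\tilde O(n)$ operations. If it lies outside the span, we add it to $E$, update $S$ and $\Pi$, and draw a new sketch. This costs $\tilde O(n^2)$ and happens at most $n$ times.

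**Proposition 5.** *If polynomially many likely events hold, then after each call to propagate, $S[e]\equiv0$ exactly when $J$ implies $e=0$. Maintaining $S$ and detecting when* **Contrad** *applies costs $\tilde O(mnL+n^3)$ in total.*

*Proof.* The tight rows define the affine hull of $P$ [21], and $E$ spans them. With Proposition 1, this proves the first claim. The cost of maintaining $S$ was bounded above.

A disequality $d\ne0$ triggers **Contrad** exactly when $\Pi d=0$. By Cramer's rule, $E^\perp$ has a basis of integer vectors with entries at most $2^L$ in absolute value. If $\Pi d\ne0$, one of them has a nonzero integer inner product with $d$, so $|\Pi d|\ge2^{-2L}$. It therefore suffices to track
$$s_d=|\Pi d|+2^{-3L}$$
within a factor $2$.

Use a second instance of Proposition 3, with one tick for each change of $E$, with $\lambda_d=0$, and with $Z=\Pi_t-\Pi_{t'}$. The change of $s_d$ across a window is at most $|Zd|$. Since the projections are nested,
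$$|Zd|^2=|\Pi_td|^2-|\Pi_{t'}d|^2\le s_d(t)^2-s_d(t')^2 .$$
Hence
$$\min\{1,\,|Zd|^2/s_d(t')^2\}=O\big(\ln(s_d(t)/s_d(t'))\big).$$
Over the windows of one length, these terms telescope to $O(L)$ for each $d$. Proposition 3 now gives the bound.

The outcomes of all these zero tests are determined by the input. Comparison with a run that uses exact tests shows that adaptive input does not affect the accuracy of the sketches of $\Pi$. ∎

## 7 Model Generation

The center $x$ satisfies the inequalities only up to $\varepsilon$, and it may violate a disequality. One rounding step repairs both defects without reading $J$ or $D$. Let $\gamma=2^{-6L}$. For each free variable $x_j$ of $S$, put
$$\xi_j=\gamma\lfloor x_j/\gamma\rfloor+\varepsilon^j,$$
and obtain the other coordinates of $\xi$ from $S$.

**Proposition 6.** *If* **Contrad** *does not apply, then $\xi$ is a rational model of $J$ and $D$. Keeping it current costs $\tilde O(n^3L)$ in total.*

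*Proof.* Let $\delta$ be the determinant of $E$ restricted to the variables defined by $S$. It is a nonzero integer. For the expression $e$ of any input literal, Cramer's rule gives
$$e\equiv S[e]+\sum_{k\in E}\mu_ke_k,\qquad|\mu_k|\le2^L .$$
The coefficients of $\delta S[e]$ are minors of the input matrix, up to sign.

By (7), $|S[e](x)-e(x)|\le2^{-4L}$. The free coordinates of $\xi$ and $x$ differ by at most $\gamma$, so $|S[e](\xi)-S[e](x)|\le2^{-4L}$. A row that is not tight therefore has
$$e(\xi)=S[e](\xi)\ge2^{-3L}-\varepsilon-2\cdot2^{-4L}>0 .$$
A tight row vanishes at $\xi$.

For $d\ne0$ in $D$, we can write
$$\delta\,d(\xi)/\gamma=c_0+\sum_{j\ge1}c_j\varepsilon^j,$$
where the $c_j$ are integers and $|c_j|\le2^{7L}$ for $j\ge1$. They are not all zero, because $S[d]\not\equiv0$. Since $\varepsilon=2^{-8L}$, the first nonzero term outweighs all later ones together. Thus $d(\xi)\ne0$.

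The model is recomputed only when $x$ or $S$ changes. This happens $\tilde O(nL)$ times and costs $O(n^2)$ each time. ∎

## 8 Proof Generation

A run reaches $\bot$ at most once, so we can afford an offline computation at that point. We use Theorem 1.1 of [4] in the following special case. Let $A$ be an $m\times N$ matrix, and suppose that $A^T\lambda=b$ has a solution in $[0,W]^m$, where $W\ge1$. Suppose that the entries of $A$ and $b$ are $O(W)$ in absolute value. Then, with high probability, one can find $\lambda\in[0,W]^m$ with $\|A^T\lambda-b\|_\infty\le\theta$ in $\tilde O((mN+N^{2.5})\log(W/\theta))$ operations.

**Proposition 7.** *When process correctly reaches $\bot$, a refutation that uses at most $2n+1$ literals can be found with high probability in $\tilde O((mn+n^{2.5})L+n^3)$ operations.*

*Proof.* For **Infeasible**, let the target $f$ be $-1$. For **Contrad**, treat the targets $f=d$ and $f=-d$ in turn. By Farkas' lemma and Cramer's rule, $f$ is a combination of input inequalities with multipliers in $[0,2^L]$.

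Apply the cited theorem to all rows, with $\theta=2^{-4L}$. Cancel the error in the linear part by adding multiples of box rows. This gives
$$\sum_i\lambda_ie_i\equiv f+c,\qquad\lambda\ge0,\qquad c\le\theta(1+n2^{L+1})<2^{-L}.$$

Next reduce the support to rows that are linearly independent in $\mathbb R^{n+1}$, keeping the sum fixed. As in [17], split the support into $2(n+1)$ nearly equal groups. Gaussian elimination rewrites the total as a nonnegative combination of at most $n+1$ group sums in $O(n^3)$ operations. After $O(\log m)$ rounds, $O(n)$ rows remain, and one more elimination makes them independent. The cost is $\tilde O(mn+n^3)$.

Suppose that $f=-1$. The input inequalities in the support have no solution in the box, and hence none at all by Proposition 1. So they combine to the negative constant $-1+c$ by themselves. By independence, this combination is the one we hold, and no box row occurs in it. Scaling the constant to $-1$ gives a refutation with at most $n+1$ literals. Its multipliers are rational, since they are the unique solution of an integer system.

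Suppose that $f=\pm d$. The linear parts of the supporting rows have at most one dependency. If there is one, it can be written as $\sum_i\mu_ie_i\equiv-1$. Since $P\ne\emptyset$, some $\mu_i$ is negative. Add a positive multiple of $\mu$ to $\lambda$ until a multiplier vanishes. This lowers $c$ and leaves at most $n$ rows, with independent linear parts.

By Cramer's rule, the multipliers and $c$ are now rationals with a common denominator at most $2^L$. As $c<2^{-L}$, we get $c\le0$. Evaluate the identity at a point of $P$ in the interior of the box. There $f$ vanishes and the left side is nonnegative. Hence $c=0$, and no box row occurs. The two targets and the disequality use at most $2n+1$ literals. ∎

## 9 Conclusions

We have shown that online satisfiability, complete equality propagation, models, and proofs for linear arithmetic can be provided together, with high probability, in $\tilde O((mn+n^{\omega+1})L)$ arithmetic operations. For $m\ge n^\omega$, this saves a factor $n$ over the cutting plane bound, up to logarithms.

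The result has limits. It does not improve that bound for $m\le n^{\omega-1}$, and it is not strongly polynomial. The solved forms, models, and proofs are exact rational objects, but we have not analyzed the precision needed for the intermediate states. The logarithmic factors are large, and retraction of literals is not supported.
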